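# A Short Proof of Learning-Rate Transfer across LoRA Initialization Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA trains a product of two low-rank factors, so their initial size changes the effect of a learning rate. Anonymous (2026) proved that, over a fixed horizon, the normalized final-loss curves converge as this size grows, and that tuned learning rates therefore transfer between sizes. We give a shorter proof with the same hypotheses, rate, and excess-loss bound. We also replace the three lemmas that connect those hypotheses to an optimizer. When the weight itself is carried as a state variable, the final loss is a finite composition of locally Lipschitz maps of the inverse squared amplitude and the normalized learning rate. Convergence then follows without comparing trajectories. This argument also removes the differentiability and fixed-point assumptions on factor rebalancing.

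## 1 Introduction

LoRA (Hu et al., 2022) adapts a pretrained model by learning a low-rank correction to its weights. The magnitude of the initial factors interacts with the learning rate (Zhang et al., 2025), and careful tuning removes much of the apparent difference between initializations (Lee et al., 2026). Anonymous (2026), henceforth *the source*, studies what happens when both initial factors are multiplied by an amplitude $a$. Its main result, Theorem 3 there, justifies the rule $\eta\propto a^{-(1+p)}$, where $p$ is the degree of homogeneity of the optimizer.

The source's argument has two parts. The first rewrites training in magnified factor displacements and derives conditions on the resulting state maps, using term-by-term estimates and a Taylor expansion of the rebalancing map (its Lemmas B.6–B.8). The second deduces transfer from those conditions, using a discrete Grönwall bound, a final-loss estimate, and two comparisons of minimizers. We shorten the second part while keeping its outline. The larger simplification is a change of coordinates that makes the estimates in the first part unnecessary. Our contributions are:

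- **The full theorem.** We prove the source's theorem under its original conditions from a one-line induction and one inequality for the excess loss.
- **Weight coordinates.** Starting from regularity of the optimizer, we obtain convergence directly from the fact that locally Lipschitz maps compose.
- **Weaker assumptions.** Rebalancing need not be differentiable or fix the initial factors, and the transfer penalty is $O(|a^{-2}-b^{-2}|)$ between amplitudes $a$ and $b$.

## 2 Preliminaries: The Amplitude Family

This section recalls the source's setting and hypotheses. We write formulas for one layer. For several layers, read each matrix as a tuple and multiply layerwise.

### 2.1 Factor Updates and Optimizer Homogeneity

Fix a scale $s>0$, a horizon $T$, a schedule $(\omega_k)_{k<T}$, minibatch losses $(\mathcal L_k)_{k<T}$, and reference factors $\bar B_0,\bar A_0$. At amplitude $a>0$, the weight is

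$$W=W_{\rm pre}+s(BA-B_0A_0),\qquad (B_0,A_0)=(a\bar B_0,a\bar A_0).\tag{1}$$

At step $k$, put $G=\nabla\mathcal L_k(W)$, $G_B=sGA^\top$, and $G_A=sB^\top G$. An optimizer in state $z$ returns two directions and a new state, $(D_B,D_A,z')=\Psi_k(G_B,G_A;B,A,z)$. It has *response order* $p$ if, for an invertible rescaling $z\mapsto z_a$ of its state,

$$\Psi_k(aG_B,aG_A;aB,aA,z_a)=(a^pD_B,\ a^pD_A,\ z'_a).\tag{2}$$

For example, SGD has $p=1$, and Adam without its stabilizer has $p=0$. Training at learning rate $\eta$ starts from the optimizer state $(\bar z_0)_a$ and applies

$$(B^+,A^+,z^+)=\mathcal R(B+\eta\omega_kD_B,\ A+\eta\omega_kD_A,\ z').\tag{3}$$

The *rebalancing map* $\mathcal R$, which may be the identity, preserves the product of the factors and commutes with $(B,A,z)\mapsto(aB,aA,z_a)$. The domains of $\Psi_k$ and $\mathcal R$ are invariant under these scalings.

Let $\mathcal L_{a,T}(\eta)$ be the evaluation loss $\mathcal L_{\rm ev}$ of the final weight. For $I=[0,Z]$, define the search interval and the normalized loss curve by

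$$I_a:=a^{-(1+p)}I,\qquad f_a(\zeta):=\mathcal L_{a,T}(\zeta a^{-(1+p)}),\quad \zeta\in I.$$

### 2.2 State-Map Conditions

The source uses the state $Y=(\beta,\alpha,\bar z)$, where $\beta=a(B-B_0)$, $\alpha=a(A-A_0)$, and $z=\bar z_a$. Its norm is $\|\beta\|_F+\|\alpha\|_F+\|\bar z\|$. Expanding Equation 1 gives the weight as

$$\mathcal W_a(Y):=W_{\rm pre}+s(\beta\bar A_0+\bar B_0\alpha)+a^{-2}s\,\beta\alpha.\tag{4}$$

We allow $a=\infty$, with $\infty^{-2}=0$. Write one training step at $\eta=\zeta a^{-(1+p)}$ as $Y^a_{k+1}=\mathcal T^a_k(Y^a_k;\zeta)$. Limiting maps $\mathcal T_k^\infty$ generate a run from $Y^\infty_0=(0,0,\bar z_0)$, with loss curve

$$f_\infty(\zeta):=\mathcal L_{\rm ev}\big(\mathcal W_\infty(Y_T^\infty(\zeta))\big).$$

This is the curve called $\Phi_{\mathcal O,T}$ in the source. Let $\mathcal N_k(\zeta)$ be the closed ball of a fixed radius $\varrho>0$ around $Y_k^\infty(\zeta)$. Put $e_a:=a^{-2}+\tau_a$, where $0\le\tau_a\to0$. The hypotheses are the following, with constants uniform in $k$, $\zeta\in I$, and large $a$.

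- **(A1)** On $\mathcal N_k(\zeta)$ we have $\|\beta\|_F,\|\alpha\|_F\le M$ for $k\le T$. For $k<T$, the step maps are defined there and $\mathcal T_k^\infty(\cdot\,;\zeta)$ is Lipschitz there.
- **(A2)** $\|Y_0^a-Y_0^\infty\|\le\tau_a$, and $\|\mathcal T_k^a-\mathcal T_k^\infty\|=O(e_a)$ on $\mathcal N_k(\zeta)$ for $k<T$.
- **(A3)** $\mathcal L_{\rm ev}$ is Lipschitz on a set containing the final weights of these runs.
- **(A4)** Each step map, including the limiting ones, is continuous in $(Y,\zeta)$, and $Y_0^a$ is continuous in $\zeta$.

## 3 Transfer under the State-Map Conditions

We first restate the source's Theorem 3. It does not require Equation 2 to hold exactly, since $\tau_a$ allows for deviations from it.

**Theorem 1 (Finite-Horizon Amplitude Transfer; Anonymous, 2026).** *Assume (A1)–(A4). For all sufficiently large $a$ and $b$, the minima below are attained and the following hold.*

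*(i) The loss curves converge uniformly:*

$$\delta_a:=\sup_I|f_a-f_\infty|=O_{T,I}(a^{-2}+\tau_a).\tag{5}$$

*(ii) If $\eta_a\in I_a$ satisfies $\mathcal L_{a,T}(\eta_a)\le\min_{I_a}\mathcal L_{a,T}+\epsilon_{\rm search}$, then $\widehat\eta_b:=(a/b)^{1+p}\eta_a$ satisfies*

$$\mathcal L_{b,T}(\widehat\eta_b)-\min_{I_b}\mathcal L_{b,T}\le2(\delta_a+\delta_b)+\epsilon_{\rm search}.\tag{6}$$

*(iii) If $f_\infty$ has a unique minimizer $\zeta^*$ on $I$, then $a^{1+p}\eta_a^*\to\zeta^*$ for every choice of minimizers $\eta_a^*$ of $\mathcal L_{a,T}$ on $I_a$.*

The proof treats Equation 4 as one more step of the run and observes that each step preserves an error of order $e_a$. Parts (ii) and (iii) come from the same inequality, applied with $b$ finite and with $b=\infty$ (Appendix B.1). The source also assumes $\zeta^*>0$, which is not needed.

## 4 Transfer in Weight Coordinates

To apply Theorem 1 to an optimizer, one must still verify (A1)–(A4), and most of the source's work lies there. This section reaches the same conclusions without that verification. Section 4.1 gives an exact recursion, and Section 4.2 reads off transfer from its form.

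### 4.1 An Exact Recursion

Put $h=a^{-2}$, $\tilde B=B/a$, and $\tilde A=A/a$. The displacement $\beta=(\tilde B-\bar B_0)/h$ is a difference quotient. In displacement coordinates, rebalancing therefore becomes a difference quotient too, and finding its limit requires a derivative. The loss, however, depends only on $W$, which rebalancing does not change. We therefore discard $\beta$ and $\alpha$ and carry $W$ alongside $\tilde B$ and $\tilde A$.

For real $h$ and $\zeta$, start from $(W,\tilde B,\tilde A,\bar z)=(W_{\rm pre},\bar B_0,\bar A_0,\bar z_0)$. At step $k$, set $\lambda=\zeta\omega_k$ and $G=\nabla\mathcal L_k(W)$, and apply

$$\begin{aligned}
(d_B,d_A,\bar z')&=\Psi_k(sG\tilde A^\top,s\tilde B^\top G;\tilde B,\tilde A,\bar z),\\
W^+&=W+s\lambda(d_B\tilde A+\tilde Bd_A)+hs\lambda^2d_Bd_A,\\
(\tilde B^+,\tilde A^+,\bar z^+)&=\mathcal R(\tilde B+h\lambda d_B,\ \tilde A+h\lambda d_A,\ \bar z').
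\end{aligned}\tag{7}$$

Let $F(h,\zeta):=\mathcal L_{\rm ev}(W_T)$ wherever this computation is defined.

**Lemma 1 (Weight Coordinates).** *For an optimizer of response order $p$, we have $f_a(\zeta)=F(a^{-2},\zeta)$ whenever the right side is defined.*

Equation 7 never divides by $h$, so infinite amplitude is simply the parameter value $h=0$. Without rebalancing, the factors are then frozen, and the recursion trains the model linearized at initialization.

### 4.2 The Final Loss as One Lipschitz Function

We need regularity only along the runs with $h=0$, and we assume no uniform constants.

- **(R)** For each $\zeta\in I$, the value $F(0,\zeta)$ is defined. Each of $\nabla\mathcal L_k$, $\Psi_k$, $\mathcal R$, and $\mathcal L_{\rm ev}$ is Lipschitz on a neighborhood of every point where that computation evaluates it.

**Theorem 2 (Transfer from Local Regularity).** *Suppose the optimizer has response order $p$ and (R) holds. Set $f_\infty:=F(0,\cdot)$. There is a constant $C$ such that, for all sufficiently large $a,b\le\infty$,*

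$$\sup_I|f_a-f_b|\le C\,|a^{-2}-b^{-2}|.\tag{8}$$

*All conclusions of Theorem 1 hold with $\tau_a=0$. Equation 6 also holds with $2C|a^{-2}-b^{-2}|$ in place of $2(\delta_a+\delta_b)$.*

The reason is that $F$ is a finite composition of locally Lipschitz maps and $I$ is compact. Appendix B.2 gives the proof. It also shows that (R) covers the source's sufficient conditions and extends the result to $O(\tau_a)$ perturbations.

**Nonsmooth rebalancing.** The source's Lemma B.8 requires the factor rebalancing to fix $(\bar B_0,\bar A_0)$ and to have a Lipschitz derivative nearby. Condition (R) requires neither. For example, consider

$$(B,A)\mapsto(B/c,cA),\qquad c=(\|B\|_2/\|A\|_2)^{1/2},$$

with momenta transported to $(cm_B,m_A/c)$. This map is locally Lipschitz wherever both factors are nonzero. Now let $\bar B_0$ and $\bar A_0^\top$ have $r\ge2$ orthonormal columns, as in the source's fixed-basis initialization. Multiplying one column of $\bar B_0$ by $1+t$ gives $c=\max(1,1+t)^{1/2}$ for $|t|<1$. The map is thus not differentiable at initialization, but it is admissible in Theorem 2.

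## 5 Conclusion

Amplitude transfer under the state-map conditions follows from a short induction and the stability of excess loss under uniform perturbations. For a homogeneous, locally Lipschitz optimizer, the state-map conditions can be bypassed. All normalized loss curves, including the limiting one, are then slices of a single locally Lipschitz function.

## A Related Work

**Amplitude transfer.** Theorem 1, its hypotheses, the response order, and the parameter $h=a^{-2}$ are due to Anonymous (2026), whose proof is the only earlier one we know. That paper also gives the one-step product expansion used in Lemma 1, and it remarks that other coordinates are an option when rebalancing moves the initial factors. Scalar rebalancing with momentum transport appears in Cesista et al. (2026).

**Lazy training and output coordinates.** Chizat et al. (2019, Theorem 2.2) proved that gradient flow at large scale approaches its linearization over a finite horizon. Lewkowycz et al. (2020) and Agarwala et al. (2022) wrote gradient descent on quadratic models as an exact recursion for the output together with its kernel or Jacobian. Equation 7 adapts that choice of state to LoRA with a homogeneous optimizer and rebalancing.

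**Learning-rate transfer across width.** Hayou (2026) and Wen et al. (2026) deduce convergence of optimal learning rates from convergence of fixed-horizon loss curves, which are polynomials in their settings. Ghosh et al. (2025) relate the suboptimality of a transferred hyperparameter to the loss gap.

**Standard tools.** Equation 9 below is the classical argument that consistency and stability imply convergence, and Equation 10 is the usual excess-risk bound from learning theory. Treating a parameter as a constant state coordinate is a textbook device for differential equations. Yang & Littwin (2023) likewise use an asymptotic equivalence that locally Lipschitz maps preserve.

## B Proofs

Table 1 lists what each proof uses and replaces. No result of the source is assumed.

Table 1: Dependencies and counterparts in the source.

| Result | Proof | Dependencies | Replaces |
|---|---|---|---|
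| Theorem 1 | B.1 | (A1)–(A4) | Proof of Theorem 3 |
| Lemma 1 | B.2 | Equations 1–3 | Lemma B.6 |
| Theorem 2 | B.2 | (R), Lemma 1, second half of B.1 | Lemmas B.7 and B.8, and the trajectory estimate in Theorem 3 |

### B.1 Proofs for Section 3

*Proof of Theorem 1.* **Uniform error.** Write $u^a\approx v^a$ if both sides are defined on $I$ for large $a$ and $\sup_I\|u^a-v^a\|=O(e_a)$. Add a last step $\mathcal T_T^a:=\mathcal W_a$, so that $Y_{T+1}^a$ is the final weight. This step satisfies the same two bounds as the others, because $\mathcal W_\infty$ is affine and $\|\mathcal W_a-\mathcal W_\infty\|_F\le sM^2a^{-2}$ on $\mathcal N_T(\zeta)$.

By (A2), $Y_0^a\approx Y_0^\infty$. Suppose $Y_k^a\approx Y_k^\infty$ for some $k\le T$. Since $e_a\to0$, for large $a$ we have $Y_k^a(\zeta)\in\mathcal N_k(\zeta)$ for every $\zeta\in I$. Then (A2) and (A1), in that order, give

$$Y_{k+1}^a=\mathcal T_k^a(Y_k^a)\approx\mathcal T_k^\infty(Y_k^a)\approx\mathcal T_k^\infty(Y_k^\infty)=Y_{k+1}^\infty.\tag{9}$$

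After these finitely many steps, $Y_{T+1}^a\approx Y_{T+1}^\infty$, and (A3) gives (i). The curves $f_a$ and $f_\infty$ are continuous by (A3) and (A4).

**Excess loss.** Continuous curves attain their minima on $I$. Put $E_a:=f_a-\min_If_a$ and $\delta_\infty:=0$. Since $|\min_If_a-\min_If_b|\le\sup_I|f_a-f_b|$, for large $a,b\le\infty$ we have

$$E_b-E_a\le2\sup_I|f_a-f_b|\le2(\delta_a+\delta_b)\quad\text{on }I.\tag{10}$$

At $\zeta=a^{1+p}\eta_a=b^{1+p}\widehat\eta_b$, this gives (ii). At $\zeta_a^*:=a^{1+p}\eta_a^*$ with $b=\infty$, it gives $E_\infty(\zeta_a^*)\le2\delta_a\to0$. If $\zeta^*$ is the unique minimizer, then for each $\gamma>0$ the continuous function $E_\infty$ is bounded away from zero on the compact set $\{\zeta\in I:|\zeta-\zeta^*|\ge\gamma\}$. Hence $|\zeta_a^*-\zeta^*|<\gamma$ for large $a$, which is (iii). □

### B.2 Proofs for Section 4

*Proof of Lemma 1.* We show by induction that the amplitude-$a$ run has weight $W$, factors $(a\tilde B,a\tilde A)$, and optimizer state $\bar z_a$, where $(W,\tilde B,\tilde A,\bar z)$ follows Equation 7 with $h=a^{-2}$. This holds initially.

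Suppose it holds at step $k$. By Equation 2, the optimizer returns $(a^pd_B,a^pd_A,\bar z'_a)$. The step size is $\lambda a^{-(1+p)}$, so the additive update produces the factors $a(\tilde B+h\lambda d_B)$ and $a(\tilde A+h\lambda d_A)$. The weight changes by

$$\frac sh\Big[(\tilde B+h\lambda d_B)(\tilde A+h\lambda d_A)-\tilde B\tilde A\Big]=s\lambda(d_B\tilde A+\tilde Bd_A)+hs\lambda^2d_Bd_A.$$

Rebalancing preserves this weight and commutes with scaling by $a$, so the claim holds at step $k+1$. □

*Proof of Theorem 2.* Carry $h$ and $\zeta$ as constant coordinates of the state. Then $F$ is a finite composition of polynomial maps and the maps in (R). If $g_1$ is Lipschitz near $x$ and $g_2$ is Lipschitz near $g_1(x)$, then $g_2\circ g_1$ is defined and Lipschitz near $x$. Hence $F$ is defined and Lipschitz on an open rectangle centered at each point of $\{0\}\times I$.

Finitely many such rectangles $(-h_i,h_i)\times J_i$ cover $\{0\}\times I$. Let $C$ be the largest of their Lipschitz constants. For $\zeta\in I$ and $|h|,|h'|<\min_ih_i$, the points $(h,\zeta)$ and $(h',\zeta)$ lie in a common rectangle, so

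$$|F(h,\zeta)-F(h',\zeta)|\le C|h-h'|.$$

Lemma 1 now gives Equation 8 and continuity of the curves. Taking $b=\infty$ gives (i). The excess-loss paragraph of Appendix B.1 uses only continuity and (i), so it gives (ii) and (iii). Substituting Equation 8 into the first inequality of Equation 10 gives the last claim. □

The two remaining paragraphs are not used in either proof. They show that weight coordinates cover the cases treated by the source's Lemmas B.7 and B.8.

**The source's sufficient conditions.** Those lemmas assume that the gradients, optimizer, and state transport are locally Lipschitz along the source's limiting run. They also assume that any factor rebalancing is $C^{1,1}$ near $(\bar B_0,\bar A_0)$ and fixes that pair. The factors in Equation 7 then remain at $(\bar B_0,\bar A_0)$ when $h=0$.

The source's limiting step adds $\lambda(d_B,d_A)$ to $(\beta,\alpha)$, applies the derivative of the factor rebalancing, and transports the optimizer state at the initial factors. Differentiating the product-preservation identity shows, as in the source, that this derivative leaves $\beta\bar A_0+\bar B_0\alpha$ unchanged. By induction, the two limiting runs have the same weights and optimizer states. With $\mathcal L_{\rm ev}$ Lipschitz near their final weights, (R) therefore holds, and the two definitions of $f_\infty$ agree.

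**Perturbed steps.** Assume (R). Let $S_k$ be the step in Equation 7, acting on $x=(h,\zeta,W,\tilde B,\tilde A,\bar z)$, and let $x_k(\zeta)$ be the run with $h=0$. Suppose the amplitude-$a$ run starts within $O(e_a)$ of $x_0(\zeta)$ and uses steps $S_k+O(\tau_a)$ on balls of a fixed radius around $x_k(\zeta)$. Assume that these bounds are uniform in $\zeta$, that the start is continuous in $\zeta$, and that the perturbed steps are continuous.

The composition argument above shows that $x_k$ is continuous, so $x_k(I)$ is compact. Cover it by finitely many open sets on which $S_k$ is Lipschitz. By the Lebesgue number lemma, $S_k$ is Lipschitz with a common constant on balls of a common radius around the points of $x_k(I)$. The same holds for $\mathcal L_{\rm ev}$ around the final weights. Equation 9 therefore applies with $x$ in place of $Y$, and Equation 10 then gives all conclusions of Theorem 1 with $\delta_a=O(a^{-2}+\tau_a)$.

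## C Limitations

As in the source, the horizon and factor shapes are fixed, and the amplitude must be large. We do not track the implied constants, which may grow exponentially with $T$. Condition (R) can fail, for example when Adam without a stabilizer meets a zero second moment. Conditions (A1)–(A4) constrain only the complete step and not its constituent maps, which is why Theorem 1 is proved separately from Theorem 2.
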